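# Approximation of Dynamical Systems by Symmetric Continuous Time Recurrent Neural Networks of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Funahashi and Nakamura showed that continuous time recurrent neural networks approximate the finite time trajectories of any dynamical system. We prove that the weight matrix can be taken symmetric and negative semidefinite, that the time constant can be prescribed, and that $O(\log(1/\varepsilon))$ hidden units suffice for accuracy $\varepsilon$. This holds for every $C^1$ vector field and every $C^1$-sigmoid, with an initial state affine in the initial point. With a continuous choice of initial state, bounded trajectories can be followed for time $T$ with $O(\log(T/\varepsilon))$ hidden units. The idea of the proof is to let a convex gradient flow read a table of the trajectories from the digits of one number. For the logistic sigmoid we also bound the length of the trajectories of all symmetric networks. As corollaries, the order $\log T$ is optimal for systems with a periodic orbit, and the order $\log(1/\varepsilon)$ is optimal for Hölder curves.*

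**Keywords**—Approximation, Continuous time recurrent neural network, Symmetric weights, Hopfield network, Dynamical system, Gradient flow, Number of hidden units.

## 1. INTRODUCTION

Continuous time recurrent networks are studied in two rather separate settings, according to whether their weights are arbitrary or symmetric. For arbitrary weights, Funahashi and Nakamura (1993) proved that the internal states of the output units can follow the trajectories of any dynamical system for a finite time. Their network is nonsymmetric, and its time constant is chosen large in terms of the accuracy. Its hidden units are those of a three-layer approximation of the vector field, for which the usual estimates give a power of $1/\varepsilon$. The theorem has been extended to time-variant systems (Li, Ho, & Chow, 2005) and to stable systems on an infinite interval (Hanson & Raginsky, 2020). Álvarez-López, Ortega, and Rossmannek (2026) approximate fading memory filters by contracting networks. In other models, universality with a bounded number of variables is known: Bournez and Pouly (2017) obtained it for a polynomial differential equation, and Abadie, Hutter, and Bölcskei (2026) for discrete time rectifier networks. None of these results imposes symmetry.

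A network with symmetric weights decreases an energy (Cohen & Grossberg, 1983; Hopfield, 1984), so it has no nonconstant periodic orbit. If the weight matrix is also negative semidefinite and the sigmoid has positive derivative, all trajectories converge to a single equilibrium (Forti, Manetti, & Marini, 1994). The transients of symmetric networks can nevertheless be complicated. In the work closest to ours, Šíma and Orponen (2003a, 2003b) showed that symmetric networks of saturated-linear units simulate convergent computations of binary networks and can have exponentially long transients. For static problems, Scellier and Mishra (2024) proved that the equilibria of circuits of resistors, diodes, sources and amplifiers approximate all continuous functions. We know of no earlier theorem on the number of units that a symmetric network needs in order to follow a given dynamical system in real time.

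The purpose of this paper is to estimate that number. We prove the theorem of Funahashi and Nakamura, under their hypotheses, with a symmetric negative semidefinite weight matrix, any prescribed time constant, and logarithmically many hidden units. We then prove logarithmic lower bounds for symmetric networks of logistic units, with no restriction on the size or precision of the weights.

Several ingredients come from earlier work. A separation of scales, which makes a symmetric connection act in one direction, is used by Šíma and Orponen and by Scellier and Mishra. The storage of data in the digits of a real number is familiar from Siegelmann and Sontag (1994). The shifted grids and the median in the proof of Theorem 2 follow Kolmogorov (1957) and Lu, Shen, Yang, and Zhang (2021). The lower bound adapts the method of D'Acunto and Kurdyka (2006) for the length of gradient trajectories.

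## 2. SYMMETRIC CONTINUOUS TIME RECURRENT NEURAL NETWORKS

We use the model of Funahashi and Nakamura (1993), which has one time constant $\tau>0$ and neither inputs nor biases. The internal state $z(t)\in\mathbf R^m$ of a network with $m$ units obeys

$$\dot z=-\frac1\tau z+W\sigma(z). \tag{1}$$

Here $W$ is an $m\times m$ matrix, and $\sigma$, applied to each component, is a $C^1$-sigmoid: a bounded, nonconstant, nondecreasing $C^1$-function. The standard example is the logistic function

$$\sigma(x)=1/(1+e^{-x}). \tag{2}$$

We write $m=n+N$ and $z=(u,h)$, where $u\in\mathbf R^n$ belongs to the output units and $h\in\mathbf R^N$ to the hidden units.

The network is called *symmetric* if $W={}^tW$. If $\sigma'>0$, its energy is the following function of $v=\sigma(z)$:

$$E=-\frac12\,{}^tvWv+\frac1\tau\sum_{i=1}^m\int^{v_i}\sigma^{-1}(r)\,dr. \tag{3}$$

We call the network *convex* if $W$ is symmetric and negative semidefinite, since $E$ is then convex in $v$.

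## 3. APPROXIMATE REALIZATION THEOREMS FOR SYMMETRIC NETWORKS

Throughout, $|x|$ is the Euclidean norm, $I=[0,T]$ with $0<T<\infty$, and $C$ denotes absolute constants.

Let $D\subset\mathbf R^n$ be open, let $F:D\to\mathbf R^n$ be $C^1$, and let $K\subset\tilde K\subset D$ with $\tilde K$ compact. We assume that the solutions of

$$\dot x=F(x),\qquad x(0)\in K \tag{4}$$

exist on $I$ and stay in $\tilde K$. These are the hypotheses of Theorem 1 of Funahashi and Nakamura (1993).

Choose $R>0$ and $V$ with $|x|\le R$ and $|F(x)|\le V$ on $\tilde K$. Choose $\Lambda\ge1$ such that any two solutions of eqn (4) satisfy $|x(t)-\tilde x(t)|\le\Lambda|x(0)-\tilde x(0)|$ on $I$. By Gronwall's inequality, $\Lambda=e^{LT}$ is admissible, where $L$ is a Lipschitz constant of $F$ on $\tilde K$. We put

$$P=2+\frac{R+VT+RT/\tau}{\varepsilon}.$$

**THEOREM 1.** *Let a $C^1$-sigmoid $\sigma$ and numbers $\tau,\varepsilon>0$ be given. There exist a convex network with time constant $\tau$, with $n$ output units and*

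$$N\le Cn\log(n\Lambda P)$$

*hidden units, and an affine mapping $\iota:\mathbf R^n\to\mathbf R^N$, with the following property. For every solution of eqn (4), the network started at $u(0)=x(0)$, $h(0)=\iota(x(0))$ satisfies*

$$\max_{t\in I}|x(t)-u(t)|<\varepsilon. \tag{5}$$

For a chaotic system, $\log\Lambda$ grows linearly with $T$. This term disappears if the initial state is only required to be continuous in $x(0)$.

**THEOREM 2.** *If "affine" is replaced by "continuous", Theorem 1 holds with*

$$N\le C(n^3+n\log P).$$

For curves, a single network serves all targets. Let $\omega_f$ denote the modulus of continuity of $f$.

**THEOREM 3.** *Let a $C^1$-sigmoid $\sigma$ and numbers $\tau,R,T>0$ be given, and let $J\ge\max\{n,8\}$ be a power of two. There is a convex network with $n$ output units and $N\le C(n+\log J)$ hidden units such that, for every continuous $f:I\to[-R,R]^n$, some initial state gives*

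$$\max_{t\in I}|f(t)-u(t)|\le\sqrt n\left(\omega_f\Big(\frac{2T}J\Big)+\Big(\frac{2T}\tau+5\Big)\frac RJ\right).$$

The next theorem goes in the opposite direction. Its bound does not involve the weights or the initial state.

**THEOREM 4.** *Let $\sigma$ be the logistic function. For every solution of a symmetric network with $m$ units, the curve $\sigma(z(t))$, $t\in I$, has length at most*

$$\min\Big\{8m\,8^m\big(1+\sqrt{T/\tau}\big),\ 2^{Cm^2}\Big\}.$$

In the two corollaries, $\sigma$ is the logistic function.

**COROLLARY 1.** *Suppose that the solutions of eqn (4) stay in $\tilde K$ for all $t\ge0$ and that one of them is periodic and nonconstant. Fix $\tau$ and a sufficiently small $\varepsilon$. Then the least number of hidden units with which a symmetric network achieves eqn (5) is $\Theta(\log T)$ as $T\to\infty$. The upper bound is attained by convex networks with continuous initial states, and the lower bound allows arbitrary initial states. If $\tau$ may depend on $T$, at least a constant times $\sqrt{\log T}$ hidden units are still needed.*

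**COROLLARY 2.** *Fix $\tau$ and $0<\alpha<1$, and consider the curves $f:[0,1]\to[-1,1]$ with $|f(t)-f(t')|\le|t-t'|^\alpha$. The least $N$ such that each of them is approximated within $\varepsilon$ by some symmetric network with $N$ hidden units is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. This order is attained by one convex network for the whole class.*

## 4. PRELIMINARY 1

In this section we reduce the construction of convex networks to that of gradient flows of piecewise affine convex functions. These flows run in the time

$$s=e^{t/\tau}\in[1,S],\qquad S=e^{T/\tau},$$

and a prime on a curve denotes $d/ds$.

Write $x_+=\max\{x,0\}$. A *hinge sum with $r$ hinges* is a function $\ell_0+\sum_{j=1}^r(\ell_j)_+$, where the $\ell_j$ are affine. A *potential of size $r$* is a function of the form

$$\varphi(\xi)=\min_w\Phi(\xi,w)=\Phi(\xi,\chi(\xi)), \tag{6}$$

where $\Phi$ is a hinge sum with at most $r$ hinges and $\chi$ is a Lipschitz mapping. Potentials are convex and Lipschitz. Sizes add under sums, and are preserved by positive multiples and affine substitutions.

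The *flow* of $\varphi$ consists of the absolutely continuous solutions of $\xi'\in-\partial\varphi(\xi)$, where $\partial$ is the subdifferential. This inclusion means that, for almost every $s$,

$$\xi'\cdot(\xi-\zeta)\le\varphi(\zeta)-\varphi(\xi)\quad\text{for all }\zeta. \tag{7}$$

We also use driven flows

$$y'\in-\partial_y\Psi(w(s),y), \tag{8}$$

where $\Psi$ is a hinge sum and $w$ is bounded and measurable. In both cases the right side is bounded, has nonempty compact convex values, and is measurable in $s$ and upper semicontinuous in the state. Hence a solution exists for every initial value (Filippov, 1988, §7). By eqn (7), the distance between two solutions does not increase, so the solution is unique.

**LEMMA 1.** *Let $y,\tilde y$ solve eqn (8) with inputs $w,\tilde w$ and the same initial value. If $L$ is a Lipschitz constant of $\Psi$, then on $[1,S]$*

$$|y-\tilde y|^2\le4LS\sup|w-\tilde w|,\qquad |y-\tilde y|\le2L\,\mathrm{meas}\{s:w(s)\ne\tilde w(s)\}.$$

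*Proof.* By eqn (7),

$$\tfrac12(|y-\tilde y|^2)'\le\Psi(w,\tilde y)-\Psi(w,y)+\Psi(\tilde w,y)-\Psi(\tilde w,\tilde y)\le2L|w-\tilde w|.$$

This gives the first estimate. It also shows that $|y-\tilde y|'\le0$ almost everywhere on $\{w=\tilde w\}$. Elsewhere $|y-\tilde y|'\le2L$, which gives the second. Q.E.D.

Let $A$ be a bounded subset of a Euclidean space, and let $\gamma_a$ $(a\in A)$ be a family of curves on $[1,S]$. We say that the family has *cost at most $r$* if the following holds. For every $\delta>0$ there are a hinge sum $\Phi$ with at most $r$ hinges, in any number of variables, solutions $\xi_a$ of its flow with $\xi_a(1)$ affine in $a$, and a linear mapping $\Pi$, such that

$$\Pi\xi_a(1)=\gamma_a(1),\qquad|\Pi\xi_a(s)-\gamma_a(s)|\le\delta\quad(a\in A,\ 1\le s\le S). \tag{9}$$

Such curves are continuous and uniformly bounded. A bound on the cost passes to linear images, and to uniform limits with unchanged initial values. The cost of a pair of families is at most the sum of their costs.

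**LEMMA 2.** *Solutions of the flow of a potential of size $r$, with initial values affine in $a\in A$, form a family of cost at most $r$.*

*Proof.* Let $\varphi,\Phi,\chi$ be as in eqn (6), and let $\xi$ be one of the solutions. For $\kappa>0$, let $(\tilde\xi,\tilde\eta)$ follow the flow of the hinge sum $\Phi(\xi,\eta/\kappa)$ from $(\xi(1),0)$. Denote by $d(s)$ its distance from $(\xi,\kappa\chi(\xi))$. Applying eqn (7) to both flows gives

$$\tfrac12(d^2)'\le\big[\varphi(\xi)-\Phi(\tilde\xi,\tilde\eta/\kappa)\big]+\big[\varphi(\tilde\xi)-\varphi(\xi)\big]+\kappa|(\chi\circ\xi)'|\,d.$$

The two brackets have a nonpositive sum by eqn (6). Moreover $|(\chi\circ\xi)'|$ is bounded and $d(1)=O(\kappa)$, uniformly in $a$. Hence $d=O(\kappa)$ uniformly in $a$ and $s$. Q.E.D.

A *program* $g$ with input $\xi$ is a finite list of instructions of the two kinds

$$w_j=(\ell_j)_+,\qquad w_j=\ell_j\cdot[\ell_j^*>0].$$

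Here $\ell_j,\ell_j^*$ are affine in $(\xi,w_1,\dots,w_{j-1})$, and a bracket equals 1 if its condition holds and 0 otherwise. The output $g(\xi)$ is affine in $\xi$ and all the $w_j$. An instruction of the second kind is a *test*, and $\ell_j^*$ is the *tested quantity*. A program without tests is a Lipschitz mapping.

**LEMMA 3.** *Let $g$ be a program with $r_1$ instructions and no tests, and let $\Psi$ be a hinge sum with $r_2$ hinges. Then, for some function $\psi$ of $\xi$ alone, $\Psi(g(\xi),y)+\psi(\xi)$ is a potential of size $2r_1+r_2$ in $(\xi,y)$.*

*Proof.* We use an exact penalty. For real $w,\ell$,

$$w+2(-w)_++2(\ell-w)_+\ge\ell_++|w-\ell_+|,$$

with equality at $w=\ell_+$. Therefore, if $G(\xi,w_1,\dots,w_j,y)$ is a potential with Lipschitz constant $c>0$, then

$$\min_{w_j}\Big(G+c\big(w_j+2(-w_j)_++2(\ell_j-w_j)_+\big)\Big)=G\big|_{w_j=(\ell_j)_+}+c(\ell_j)_+.$$

The minimizer $(\ell_j)_+$ is Lipschitz, so the right side is a potential whose size exceeds that of $G$ by two. Start with $\Psi$ evaluated at the affine output of $g$, regarding all $w_j$ as free variables, and eliminate $w_{r_1},\dots,w_1$ in turn. The added terms $c(\ell_j)_+$ do not involve $y$. Q.E.D.

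**LEMMA 4.** *Let $(\gamma_a)$ have cost at most $r$. Let $g$ be a program with $r_1$ instructions, and let $\Psi$ be a hinge sum with $r_2$ hinges. Suppose that the tested quantities of $g$ along $\gamma_a$ give only finitely many functions of $s$ as $a$ ranges over $A$. Define $y_a$ by*

$$y_a'\in-\partial_y\Psi(g(\gamma_a(s)),y_a),$$

*with $y_a(1)$ affine in $a$. Then $(\gamma_a,y_a)$ has cost at most $r+6r_1+r_2$.*

*Proof.* Suppose first that $g$ has no tests. Choose $\Phi,\xi_a,\Pi$ as in eqn (9). By Lemma 3,

$$\Phi(\xi)+\kappa^2\big(\Psi(g(\Pi\xi),\eta/\kappa)+\psi(\Pi\xi)\big)$$

is a potential of size $r+2r_1+r_2$ in $(\xi,\eta)$. Write its flow from $(\xi_a(1),\kappa y_a(1))$ as $(\tilde\xi,\kappa\tilde y)$. The sum and chain rules for finite convex functions give

$$\tilde\xi'\in-\partial\Phi(\tilde\xi)+O(\kappa^2),\qquad\tilde y'\in-\partial_y\Psi(g(\Pi\tilde\xi),\tilde y).$$

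By monotonicity of $\partial\Phi$, we have $|\tilde\xi-\xi_a|=O(\kappa^2)$. For small $\kappa$, therefore, $|\Pi\tilde\xi-\gamma_a|\le2\delta$. Lemma 1 then gives $|\tilde y-y_a|=O(\sqrt\delta)$, with a constant depending only on $g,\Psi,S$. By Lemma 2, and since $\delta$ is arbitrary, the cost of $(\gamma_a,y_a)$ is at most $r+2r_1+r_2$.

In the general case, let $M>0$ bound all $|\ell_j|$ along all the curves. Replace each test by the three instructions that compute

$$c=(M\ell_j^*/\delta)_+,\qquad w_j=(\ell_j+c)_+-(\ell_j-c)_+-c.$$

This equals $\ell_j[\ell_j^*>0]$ unless $0<\ell_j^*<\delta$. By induction on $j$, the new program agrees with $g$ at every $s$ at which no tested quantity of $g$ lies in $(0,\delta)$. There are finitely many tested functions, so the measure of the remaining set of $s$ tends to zero with $\delta$, uniformly in $a$. The first case and the second estimate of Lemma 1 complete the proof. Q.E.D.

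**LEMMA 5.** *Let $(y_a)$ be a family in $\mathbf R^n$ of cost at most $r$. For every $C^1$-sigmoid and every $\delta>0$, there is a convex network with $n$ output units and at most $r+1$ hidden units, together with an initial state affine in $a$, such that $u(0)=y_a(1)$ and*

$$|u(t)-y_a(s)/s|\le\delta\qquad(a\in A,\ t\in I,\ s=e^{t/\tau}).$$

*Proof.* By eqn (9), we may assume that $y_a=\Pi\xi$, where $\xi=\xi_a$ follows the flow of

$$\Phi(\xi)=b_0\cdot\xi+\sum_{j=1}^r(\ell_j(\xi))_+,\qquad\ell_j(\xi)=b_j\cdot\xi+\beta_j.$$

Put $\sigma_\pm=\sigma(\pm\infty)$ and $\sigma_0=(\sigma-\sigma_-)/(\sigma_+-\sigma_-)$. For $\lambda\ge1$, solve

$$\zeta'=-b_0-\sum_{j=1}^rb_j\,\sigma_0\Big(\frac{\lambda\ell_j(\zeta)}s\Big)-\frac1\lambda\,{}^t\Pi\,\sigma_0\Big(\frac{\Pi\zeta}s\Big),\qquad\zeta(1)=\xi(1). \tag{10}$$

Both $\zeta$ and $\xi$ stay in a bounded set independent of $\lambda$ and $a$. For $x$ in a bounded set and $s\in[1,S]$, we have $x\sigma_0(\lambda x/s)\ge x_+-o(1)$ uniformly as $\lambda\to\infty$. For every real $\bar x$, we have $\bar x\sigma_0(\lambda x/s)\le\bar x_+$. A subgradient $e$ of $(\cdot)_+$ at $\bar x$ satisfies $e\bar x=\bar x_+$ and $ex\le x_+$. Consequently

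$$(x-\bar x)\big(\sigma_0(\lambda x/s)-e\big)\ge-o(1).$$

Taking $x=\ell_j(\zeta)$ and $\bar x=\ell_j(\xi)$ and summing over $j$, we get $(|\zeta-\xi|^2)'\le o(1)$. Fix $\lambda$ so large that $|\Pi\zeta-\Pi\xi|\le\delta/2$ for all $a$ and $s$.

Let $B$ be the matrix whose rows are those of $\Pi$ followed by $\lambda\,{}^tb_1,\dots,\lambda\,{}^tb_r$, and put

$$z=\frac1s\big(\Pi\zeta,\lambda\ell_1(\zeta),\dots,\lambda\ell_r(\zeta)\big).$$

Then eqn (10) reads $\zeta'=-b_0-\lambda^{-1}\,{}^tB\sigma_0(z)$. Since $ds/dt=s/\tau$, we obtain

$$\dot z=-\frac z\tau+\frac1\tau B\zeta'=-\frac z\tau+W_0\sigma(z)+c,\qquad W_0=-\frac{B\,{}^tB}{\lambda\tau(\sigma_+-\sigma_-)}, \tag{11}$$

with a constant vector $c$. The initial state is affine in $a$, and the first $n$ components of $z$ are $\Pi\zeta/s$.

It remains to remove $c$. Choose a nonzero $\sigma_*\in\{\sigma_-,\sigma_+\}$, add one unit with state $z_*$, and set

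$$W=\begin{pmatrix}W_0&0\\0&0\end{pmatrix}-w\,{}^tw,\qquad w=\begin{pmatrix}-\kappa c/\sigma_*\\1/\kappa\end{pmatrix},\qquad0<\kappa\le1.$$

This matrix is symmetric and negative semidefinite. The old units now obey

$$\dot z=-\frac z\tau+\Big(W_0-\frac{\kappa^2}{\sigma_*^2}\,c\,{}^tc\Big)\sigma(z)+\frac{\sigma(z_*)}{\sigma_*}\,c.$$

For fixed $\kappa$, the difference $z_*(t)-e^{-t/\tau}z_*(0)$ is bounded independently of all initial values. A constant $z_*(0)$ of suitable sign and large modulus therefore gives $|\sigma(z_*)-\sigma_*|\le\kappa$ on $I$. The last equation is then an $O(\kappa)$ perturbation of eqn (11). Its solutions stay in a bounded set independent of $\kappa$, on which $\sigma$ is Lipschitz. By Gronwall's inequality, the additional error is at most $\delta/2$ for small $\kappa$. Q.E.D.

## 5. PRELIMINARY 2

The lower bound uses two classical counting theorems. A solution of $k$ equations in $k$ real unknowns is *nondegenerate* if the Jacobian matrix is invertible there.

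**THEOREM (Bézout).** *A system of $k$ polynomial equations of degrees $d_1,\dots,d_k$ in $k$ unknowns has at most $d_1\cdots d_k$ nondegenerate real solutions.*

**THEOREM (Khovanskii, 1991, chap. 1).** *Consider $k$ equations that are polynomials of degree at most $d$ in $k$ unknowns and in the exponentials of $m$ linear forms of the unknowns. They have at most $2^{m(m-1)/2}d^k(kd+1)^m$ nondegenerate real solutions.*

The next lemma is a form of the argument of D'Acunto and Kurdyka (2006) that tolerates a bounded perturbation of the function.

**LEMMA 6.** *Let $Q$ be a polynomial of degree at most two in $\cos\theta_i,\sin\theta_i$ $(i=1,\dots,m)$, and let $b>0$. There is a measurable $\psi:\mathbf R\to[0,\infty]$ with $\int\psi\le15m8^m$ such that*

$$\psi(e)\ge\frac1{|\nabla Q(\theta)|+b}\qquad\text{whenever }|Q(\theta)-e|\le b. \tag{12}$$

*Proof.* We work on the torus $(\mathbf R/2\pi\mathbf Z)^m$. Put

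$$G=|\nabla Q|^2+\sum_i(a_i\cos\theta_i+\bar a_i\sin\theta_i),\qquad\sum_i(|a_i|+|\bar a_i|)\le b^2/2.$$

The derivative of $\nabla G$ with respect to $(a,\bar a)$ is surjective everywhere. By Sard's theorem, we can choose $(a,\bar a)$ so that zero is a regular value both of $\theta\mapsto\nabla G$ and of $(\theta,\mu)\mapsto\nabla G-\mu\nabla Q$. Then

$$\Gamma=\{(\theta,\mu):\nabla G=\mu\nabla Q\}$$

is a smooth one-dimensional manifold.

Take the sines and cosines as unknowns, subject to the quadratic circle equations. The components of $\nabla G$ and of $\nabla G-\mu\nabla Q$ have degree at most four. By Bézout's theorem, $G$ has at most $8^m$ critical points, and each regular value of $\theta_i|_\Gamma$ has at most $8^m$ preimages. It follows that $\sum_i\int_\Gamma|d\theta_i|\le2\pi m8^m$.

Set $\psi_0(e)=\infty$ at the critical values of $Q$, which form a null set. For other $e$, let $\psi_0(e)$ be the sum of $1/|\nabla Q|$ over the points of $\Gamma$ with $Q=e$. The change of variables formula gives

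$$\int\psi_0=\int_{\Gamma\cap\{\nabla Q\ne0\}}\frac{|dQ|}{|\nabla Q|}\le\sum_i\int_\Gamma|d\theta_i|. \tag{13}$$

Let $Y$ be the union of the intervals $[Q(\theta)-b,Q(\theta)+b]$ over the critical points $\theta$ of $G$, and define

$$\psi(e)=\psi_0(e-b)+\psi_0(e+b)+[e\in Y]/b.$$

Then $\int\psi\le(4\pi m+2)8^m\le15m8^m$.

Suppose that $|Q(\theta)-e|\le b$, and let $\theta^*$ minimize $G$ on the compact set $\{|Q-e|\le b\}$. Then $|\nabla Q(\theta^*)|^2\le|\nabla Q(\theta)|^2+b^2$. If $|Q(\theta^*)-e|<b$, then $\theta^*$ is a critical point of $G$, so $e\in Y$ and eqn (12) holds. Otherwise $Q(\theta^*)=e\pm b$. If this is a critical value of $Q$, then $\psi(e)=\infty$. If it is not, Lagrange's rule gives $(\theta^*,\mu)\in\Gamma$ for some $\mu$, and so $\psi(e)\ge1/|\nabla Q(\theta^*)|$. In both cases eqn (12) holds. Q.E.D.

## 6. PROOF OF THE THEOREMS

*Proof of Theorem 1.*

We treat a more general problem, which also covers Theorems 2 and 3. Let $X\subset[-R,R]^d$ with $d\ge0$; for $d=0$, $X$ is a point. Let $f:I\times X\to[-R,R]^n$ satisfy

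$$|f(t,x)-f(t,\tilde x)|\le\Lambda|x-\tilde x|,\qquad|f(t,x)-f(\tilde t,x)|\le\omega(|t-\tilde t|),$$

where $\omega$ is nondecreasing. Let $J\ge\max\{n,8\}$ be a power of two. In this proof the coordinates of $\mathbf R^n$ are numbered from $0$ to $n-1$.

*Step 1.* We construct a clock.

Put $t_k=kT/J$ and $\rho=\exp(T/(J\tau))$, so that $t=t_k$ corresponds to $s=\rho^k$. For $0\le k<J$, call $[\rho^k,\rho^{k+1})$ *stage* $k$. Divide each stage into $J^{d+2}$ equal *slots*, and each slot into four equal *phases*, numbered 0 to 3. Let $\Delta$ be the length of the shortest phase. Number the slots consecutively by $\nu=0,\dots,M-1$, where $M=J^{d+3}$, and write the digits of $\nu$ in base $J$ as

$$(k,i,l,j_1,\dots,j_d).$$

The leading digit $k$ is the stage.

A program with $O((d+1)\log J)$ instructions computes the phase and all binary digits of $\nu$ from $s$. To see this, start with $w=s$. For $r=\log_2J-1,\dots,0$, compute

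$$b_r=1-[\rho^{2^r}-w>0]$$

and replace $w$ by $w+(\rho^{-2^r}-1)\,w\,[b_r>0]$. The $b_r$ are the binary digits of $k$, and at the end $w=s/\rho^k$. The other digits of $\nu$, followed by the two digits of the phase, are the leading binary digits of $(w-1)/(\rho-1)$. They are found by repeated doubling and comparison with 1.

The numbers $k,i,l,j_1,\dots,j_d$ are affine in these digits. Any computed quantity can be multiplied by $\rho^k$ or by $8^{-\nu}$ with one test per digit, in the same way as $w$ was divided by $\rho^k$.

*Step 2.* We construct a planar flow that produces one prescribed sign in each slot.

Given signs $e_0,\dots,e_{M-1}\in\{-1,1\}$, define

$$\pi_M=0,\qquad\pi_\nu=e_\nu(1+\pi_{\nu+1})/2.$$

For $\nu<M$ we have $0<|\pi_\nu|<1$, the sign of $\pi_\nu$ is $e_\nu$, and $\pi_{\nu+1}=2|\pi_\nu|-1$. We call $\pi_0$ the *code* of the signs. The set $\mathcal C$ of all codes is finite.

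Write $\langle x;w\rangle=(x-w)_++(-x-w)_+$, and consider the hinge sum

$$\Psi_1=\frac1\Delta\Big((p-q-w_0)_++(-p-q-w_0)_++\langle p;w_1\rangle+\langle p-q+w_4;w_2\rangle+\langle q;w_3\rangle\Big).$$

Let $(p,q)$ follow its driven flow from $(\pi_0,0)$, with the following inputs from the clock. We take $w_4=8^{-\nu}/4$. For $r=0,\dots,3$, we take $w_r=0$ in phase $r$ and $w_r=3$ in the other phases.

While $|p|,|q|\le1$, the terms with $w_r=3$ vanish near the current point. In each phase, the remaining terms move the point along a straight line to the nearest point of their zero set. These zero sets are, in order,

$$\{q\ge|p|\},\qquad\{p=0\},\qquad\{q=p+w_4\},\qquad\{q=0\}.$$

Suppose that slot $\nu$ begins at $(c\pi_\nu,0)$, where $c=8^{-\nu}$. Then the four motions are

$$(c\pi_\nu,0)\to\frac c2(\pi_\nu,|\pi_\nu|)\to\frac c2(0,|\pi_\nu|)\to\frac c8(2|\pi_\nu|-1,\,2|\pi_\nu|+1)\to\frac c8(\pi_{\nu+1},0).$$

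These segments lie in the square $|p|,|q|\le1$. On each of them, a moving coordinate has speed $1/\Delta$ and travels less than 1, so the motion is completed within its phase. By induction, the description holds in every slot. In particular,

$$\operatorname{sign}p(s)=e_\nu\quad\text{throughout phase 0 of slot }\nu. \tag{14}$$

Take the parameter set

$$A=\{a=(x,y^0,\pi_0)\}=[-R,R]^d\times[-R,R]^n\times\mathcal C.$$

The family $s\mapsto(s,x)$ is the flow of a linear function, so it has cost zero. The tested quantities used so far depend only on $s$. By Lemma 4, the family $(s,x,p,q)$ has cost $O((d+1)\log J)$.

*Step 3.* We turn each sign into a bound on one output coordinate.

Put $c_l=R(4l/J-2)$ and $x^j=(c_{j_1},\dots,c_{j_d})$. Every number in $[-R,R]$ lies in an interval $[c_l,c_{l+1})$ with $0\le l\le J-2$. Every $x\in[-R,R]^d$ has a grid point with $\|x-x^j\|_1\le2dR/J$.

In the slot with digits $(k,i,l,j)$, let a program compute

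$$e=2[p>0]-1,\qquad\beta=\rho^k\big(c_l-e\Lambda\|x-x^j\|_1\big).$$

It outputs numbers $w_r^-,w_r^+$ for $0\le r<n$. These equal $-SR$ and $SR$, with one exception: in phase 0 of a slot with $i<n$, we set $w_i^-=\beta$ if $e=1$, and $w_i^+=\beta$ if $e=-1$. Let $y_a$ follow the driven flow of

$$\Psi_2=\frac{2SR}\Delta\sum_{r=0}^{n-1}\big((w_r^--y_r)_++(y_r-w_r^+)_+\big)$$

from $y_a(1)=y^0$.

The norm is computed without tests, since $|b|=2b_+-b$ for real $b$. The selection of the coordinate takes $O(n)$ instructions, since $[i=r]=[i-r+\frac12>0]-[i-r-\frac12>0]$. All tested quantities depend only on $s$ and $\pi_0$, so they give finitely many functions of $s$. By Lemma 4,

$$\text{the family }(y_a)\text{ has cost at most }C\big(n+(d+1)\log J\big). \tag{15}$$

This family depends on $f$ only through the constants $n,d,R,T,\Lambda$.

*Step 4.* We choose the code and estimate the error.

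Extend each $f_i(t_k,\cdot)$ to a $\Lambda$-Lipschitz function $\mathbf R^d\to[-R,R]$, by taking $\inf_{\tilde x\in X}(f_i(t_k,\tilde x)+\Lambda|x-\tilde x|)$ and truncating. For $i<n$, choose $e_\nu=1$ if $f_i(t_k,x^j)\ge c_l$, and $e_\nu=-1$ otherwise. The signs with $i\ge n$ are arbitrary. Let $\pi_0$ be the resulting code.

Fix $x\in X$, write $y=y_a$, and put $Y_{ki}=\rho^kf_i(t_k,x)$. By eqn (14) and the Lipschitz condition, in phase 0 we have $\beta\le Y_{ki}$ if $e=1$, and $\beta\ge Y_{ki}$ if $e=-1$. Thus, for every coordinate $i$, the interval $[w_i^-,w_i^+]$ contains $Y_{ki}$ throughout stage $k$.

This interval is constant during each phase, and $y_i$ moves toward it at speed $2SR/\Delta$ until it enters. Hence, during stage $k$, $y_i$ moves monotonically toward $Y_{ki}$ and never passes it. In particular $|y_i|\le SR$ at all times, so $y_i$ reaches the interval by the end of each phase. By monotonicity, it then satisfies that bound for the rest of the stage.

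Choose $j$ with $\|x-x^j\|_1\le2dR/J$, and choose $l$ with $c_l\le f_i(t_k,x^j)<c_{l+1}$. The slot $(k,i,l,j)$ imposes a lower bound, and the slot $(k,i,l+1,j)$ imposes an upper bound. Together they give

$$|y_i(\rho^{k+1})-Y_{ki}|\le\rho^k\,\frac{4R}J(1+\Lambda d). \tag{16}$$

During stage $k$, $y_i(s)$ lies between $y_i(\rho^k)$ and $Y_{ki}$. For $k\ge1$ the first of these numbers is controlled by eqn (16) for stage $k-1$, and for $k=0$ it is $y_i^0$. For $k'\in\{k-1,k\}$ we also have $|t-t_{k'}|\le2T/J$ and $0\le1-\rho^{k'}/s\le2T/(J\tau)$. Therefore, for all $t\in I$ and all $i$,

$$\Big|\frac{y_i(s)}s-f_i(t,x)\Big|\le\omega\Big(\frac{2T}J\Big)+\frac RJ\Big(\frac{2T}\tau+4+4\Lambda d\Big)+|y^0-f(0,x)|. \tag{17}$$

*Step 5.* We return to eqn (4).

Take $d=n$ and $X=K$, let $f(t,x)$ be the solution starting at $x$, and put $y^0=x$ and $\omega(r)=Vr$. Apply Lemma 5 to $(y_a)$ with $\delta=R/J$. By eqn (17), the resulting convex network satisfies

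$$\max_{t\in I}|x(t)-u(t)|\le\frac{9n^{3/2}\Lambda}J\Big(R+VT+\frac{RT}\tau\Big).$$

Let $J$ be the least power of two with $J\ge9n^{3/2}\Lambda P$. Then eqn (5) holds, and eqn (15) gives the bound on $N$. The code $\pi_0$ is the same for all $x\in K$, so the initial state is affine in $x(0)$, and $u(0)=x(0)$. Q.E.D.

**REMARKS.** The weights depend on the system only through $n,R,V,\Lambda$. The vector field itself enters only the constant term of $\iota$, through the code.

The construction uses large weights, and the code has $J^{d+3}$ binary digits. We make no claim of robustness to noise. Long descriptions of the parameters are unavoidable in a result such as Theorem 3. Indeed, the 1-Lipschitz curves $[0,1]\to[-1,1]$ include $2^{c/\varepsilon}$ curves at mutual distance greater than $2\varepsilon$, for some $c>0$, whereas the network has only $O(\log^2(1/\varepsilon))$ weights and initial values.

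*Proof of Theorem 2.* Use Steps 1–4 with $d=0$, and let $J$ be the least power of two with $J\ge8nP$. Each solution of eqn (4) now has its own code. The first two terms on the right of eqn (17) have sum less than $\varepsilon/(2\sqrt n)$.

Fix a small $\delta>0$ and a flow that approximates $(y_a)$ as in eqn (9). Its affine initial value makes sense for all $(y^0,\pi)\in[-R,R]^n\times[-1,1]$. Let $\hat y(s;y^0,\pi)$ be its image under $\Pi$. The affine identity $\hat y(1;y^0,\pi)=y^0$ extends from $\pi\in\mathcal C$ to all $\pi$, and this enlarged family still has cost $O(n+\log J)$.

Take $2n+1$ copies with a common $y^0$ and independent parameters $\pi^0,\dots,\pi^{2n}$. Let $\bar y(s)$ be their coordinatewise median. One instruction $(b-c)_+$ gives both $\max\{b,c\}$ and $\min\{b,c\}$, so sorting computes $\bar y$ with $O(n^3)$ instructions and no tests. The curves $\bar y$ start at $y^0$, and their coordinates have a common Lipschitz constant $\mu$. Hence $y=\bar y$ is the solution of the driven flow of $\mu\sum_i|y_i-\bar y_i(s)|$ from $y^0$. By Lemma 4, the family $\bar y$ has cost $O(n^3+n\log J)$. Lemma 5 gives a convex network of the required size with $|u-\bar y/s|\le\delta$, whose initial state is affine in $(y^0,\pi^0,\dots,\pi^{2n})$.

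It remains to choose the $\pi^r$ as continuous functions of $y^0=x(0)$. Fix $\kappa>0$. For $0\le r\le2n$, let $X_r$ consist of the points all of whose coordinates are at distance at least $\kappa/(4n+2)$ from $\kappa(\mathbf Z+r/(2n+1))$. Each $X_r$ is a disjoint union of closed cubes of side less than $\kappa$. One coordinate of a point can exclude at most one value of $r$, so every point lies in at least $n+1$ of the sets $X_r$.

In each of the finitely many cubes of $X_r$ that meet $K$, choose a point of $K$. On that cube, let $\pi^r$ be the code of the trajectory of the chosen point. By Tietze's theorem, $\pi^r$ extends to a continuous function $\mathbf R^n\to[-1,1]$.

For $x(0)\in K$, at least $n+1$ copies receive the code of a trajectory starting within $\sqrt n\kappa$ of $x(0)$. By eqn (17), these copies satisfy

$$|\hat y_i(s)/s-x_i(t)|\le\frac\varepsilon{2\sqrt n}+(1+\Lambda)\sqrt n\,\kappa+\delta.$$

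They form a majority, so the median satisfies the same inequality. Small $\kappa$ and $\delta$ give eqn (5), and neither affects $N$. Q.E.D.

*Proof of Theorem 3.* Use Steps 1–4 with $d=0$ and $y^0=f(0)$, and apply Lemma 5 with $\delta=R/J$. The network does not depend on $f$, and the bounds follow from eqns (15) and (17). Q.E.D.

*Proof of Theorem 4.*

*Step 1.* Write $v_i=\sigma(z_i)=(1-\cos\theta_i)/2$ with $0<\theta_i<\pi$, and put

$$Q=-\tfrac12\,{}^tvWv,\qquad H=\sum_i\big(v_i\log v_i+(1-v_i)\log(1-v_i)\big),\qquad E=Q+H/\tau.$$

Since $\sigma'(z_i)=v_i(1-v_i)=\frac14\sin^2\theta_i$, eqn (1) becomes

$$\dot\theta_i=\frac{\sin\theta_i}2\Big((Wv)_i-\frac{z_i}\tau\Big)=-\frac{\partial E}{\partial\theta_i}.$$

Thus $\dot E=-|\dot\theta|^2$. We have $|H|\le m\log2$ and

$$\Big|\frac{\partial H}{\partial\theta_i}\Big|=\frac{|z_i|}{2\cosh(z_i/2)}\le1.$$

With $b=m/\tau$, it follows that $|Q-E|\le b$ and $|\nabla Q|\le|\dot\theta|+b$. Apply Lemma 6 with $e=E(\theta(t))$. Since $E$ is monotone along the solution,

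$$\int_0^T\frac{|\dot\theta|^2}{|\dot\theta|+2b}\,dt\le\int_0^T\psi(E)\,|\dot E|\,dt\le M_0,\qquad M_0=15m8^m.$$

Let $\ell=\int_0^T|\dot\theta|\,dt$. The Cauchy–Schwarz inequality gives $\ell^2\le M_0(\ell+2bT)$, and hence

$$\ell\le M_0+\sqrt{2M_0bT}\le M_0\big(1+\sqrt{T/\tau}\big).$$

As $|\dot v|\le|\dot\theta|/2$, the first bound follows.

*Step 2.* For the second bound, we repeat the argument of Lemma 6 with $E$ itself, in the coordinates $z\in\mathbf R^m$. For $\eta>0$, put

$$g(z)=|\nabla_\theta E|^2=\sum_iv_i(1-v_i)\big((Wv)_i-z_i/\tau\big)^2,\qquad G=g+\eta|z-a|^2.$$

By Sard's theorem, we can choose $|a|\le1$ so that zero is a regular value of $(z,\mu)\mapsto\nabla_zG-\mu\nabla_zE$. Let $\Gamma$ be its zero set.

Regard the $v_i$ as additional unknowns subject to $v_i(1+e^{-z_i})=1$. Each slice $\Gamma\cap\{z_i=\text{const}\}$ is then given by $2m+1$ equations of degree at most five, in $2m+1$ unknowns and $m$ exponentials. By Khovanskii's theorem, almost every slice has at most $2^{Cm^2}$ points. Thus $\sum_i\int_\Gamma|d\theta_i|\le\pi m2^{Cm^2}$. Define $\psi_0$ as in Lemma 6, with $E$ and $\nabla_\theta E$ in place of $Q$ and $\nabla Q$. As in eqn (13), $\int\psi_0\le\pi m2^{Cm^2}$.

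The function $G$ tends to infinity with $|z|$, so it attains its minimum on the level set $\{E=E(z(t))\}$. At a minimum point,

$$g\le G\le G(z(t))\le|\dot\theta(t)|^2+\eta M_1,\qquad M_1=\max_{t\in I}(|z(t)|+1)^2.$$

If the level is regular, Lagrange's rule shows that this point lifts to $\Gamma$. If it is critical, $\psi_0$ is infinite there. In both cases $\psi_0(E(z(t)))\ge(|\dot\theta(t)|^2+\eta M_1)^{-1/2}$, so

$$\int_0^T\frac{|\dot\theta|^2}{\sqrt{|\dot\theta|^2+\eta M_1}}\,dt\le\pi m2^{Cm^2}.$$

Letting $\eta\to0$ and enlarging $C$ gives the second bound. Q.E.D.

*Proof of Corollary 1.* The constants $R,V$ do not depend on $T$, so Theorem 2 gives the upper bound. Some coordinate $x_i$ of the periodic solution has a range of length $4\varepsilon_0>0$. If eqn (5) holds with $\varepsilon\le\varepsilon_0$, then $u_i$ crosses the middle half of that range in every period. For large $T$, the curve $\sigma(z(t))$ therefore has length at least $cT$, where $c>0$ depends only on the orbit. The two bounds of Theorem 4 give the two lower bounds on $N=m-n$. Q.E.D.

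*Proof of Corollary 2.* For the upper bound, apply Theorem 3 with $J$ of order $\varepsilon^{-1/\alpha}$. For the lower bound, let $\varepsilon\le1/4$, and let $f$ move linearly back and forth between $0$ and $4\varepsilon$, taking time $(4\varepsilon)^{1/\alpha}$ for each passage. This curve belongs to the class. An approximating $u$ crosses $[\varepsilon,3\varepsilon]$ in each passage, so $\sigma(u)$ has length at least $c\varepsilon^{1-1/\alpha}$ for some $c>0$. The first bound of Theorem 4 shows that $N$ is at least a constant times $\log(1/\varepsilon)$. Q.E.D.

## 7. CONCLUSIONS

The approximation of finite time trajectories by continuous time recurrent networks requires neither nonsymmetric weights nor a large time constant. For every $C^1$-sigmoid, networks with symmetric negative semidefinite weights achieve it with a number of hidden units logarithmic in $1/\varepsilon$. With continuous initial states, the number is also logarithmic in $T$. For logistic units and a fixed time constant, no symmetric network improves on the order $\log T$ for a periodic orbit, or on the order $\log(1/\varepsilon)$ for Hölder curves.

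Three questions are not settled here. We have not shown that $\log(1/\varepsilon)$ units are necessary for a single smooth system on a fixed interval. We have not determined the best dependence on $n$. Finally, when the time constant may tend to zero as $T$ grows, a gap remains between the orders $\sqrt{\log T}$ and $\log T$.
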